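# Reversible Cover Filters: the Price of Merging and Minimization in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Shell showed that minimizing a cover combinatorial filter is NP-complete and may require splitting states. We ask which dynamics cause these two difficulties, for deterministic filters with no missing transitions. Call such a filter reversible if every observation permutes its states. For a reversible filter with optimum $k$, merging alone can leave $\binom{k}{\lfloor k/2\rfloor}$ states, but never needs more. Splitting a few states at a time does no better than merging. Nevertheless, a deterministic algorithm minimizes any $n$-state reversible filter in time $n^{O(\log k)}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, the order of this exponent is optimal. Among varieties of transition monoids, merging is always optimal exactly for those of abelian groups. In any variety containing a monoid that is not a group, merging can be arbitrarily bad, and deciding whether 15 states suffice is NP-complete.

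## 1 Introduction

A combinatorial filter reads a stream of discrete observations and reports an output after each one. Its number of states measures what a robot has to remember. In the *cover* filters of Zhang and Shell [1], a state may permit several outputs. They showed that a smallest filter need not be a quotient of the given one, that fixing the outputs in advance can cost states, and that minimization is NP-complete.

Those results allow arbitrary transitions. Many sources of observations are more structured: rotations, exchanges and displacements can all be undone, and some of them commute. We ask: *for which dynamics is merging inadequate, by how much, and are these the dynamics that make minimization hard?*

Consider a carousel of twenty cups, ten of which hold a part. A robot observes two kinds of event: the carousel advances by one place, or the two front cups are exchanged. The robot must signal red when the parts fill the left half and blue when they fill the right half. At other times either signal will do.

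The obvious filter has one state per arrangement, $184{,}756$ in all. Twenty states suffice, because the robot can follow a single part and report which half it is in. Yet no two states of the obvious filter can be merged. No sequence of merges and small splits, however long, saves even one state.

Although local operations fail on such filters, we show that they are easier to minimize than general ones. The table summarizes the results for total deterministic filters whose transition monoids lie in a nontrivial variety $\mathcal V$. The *price* is the worst-case size of the best quotient when $k$ states suffice.

| Members of $\mathcal V$ | Price of merging (Theorem 20) | Deciding whether $k$ states suffice (Theorems 24–26) |
|---|---|---|
| abelian groups only | merging is optimal | $n^{\Theta(\log k)}$ |
| groups, not all abelian | at least $k^{\Omega(\log k)}$ | $n^{\Theta(\log k)}$ |
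| all nilpotent groups of class $\le d$, for $d\ge2$ | $2^{\Theta(\log^d k)}$ | $n^{\Theta(\log k)}$ |
| groups, not all nilpotent | $2^{\Theta(k)}$ | $n^{\Theta(\log k)}$ |
| all groups | exactly $\binom{k}{\lfloor k/2\rfloor}$ | $n^{\Theta(\log k)}$ |
| some member is not a group | infinite for $k=2$ | NP-complete for $k=15$ |

Running times omit a polynomial in the input size, and their lower bounds assume the Exponential Time Hypothesis (ETH). Implied constants may depend on $\mathcal V$.

## 2 Preliminary definitions and problem description

### 2.1 Total filters and their minimization

We use the deterministic p-filters of [1], restricted to those on which no string crashes. Logarithms are to base 2.

**Definition 1 (filter).** A *filter* $F$ has a finite state set $V$, an initial state $v_0$ and a finite observation set $Y$. It has a transition $v\mapsto vy$ for all $v\in V$ and $y\in Y$, and a nonempty set $c(v)$ of outputs at each state. Every state has the form $v_0s$ for some $s\in Y^*$.

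**Definition 2 (output simulation).** A filter $M$ with initial state $m_0$ *output simulates* $F$ if $c_M(m_0s)\subseteq c(v_0s)$ for all $s\in Y^*$. The least number of states of such an $M$ is $\mathrm{opt}(F)$.

> **Problem: Total cover filter minimization**
> *Input:* A filter $F$ with $n$ states, and an integer $k\ge2$.
> *Output:* A smallest filter that output simulates $F$ if $\mathrm{opt}(F)\le k$, and "no" otherwise.

**Definition 3 (merge).** A *congruence* is an equivalence on $V$ such that $v\equiv w$ implies $vy\equiv wy$ for all $y$. It is *admissible* if the states of each class have a common output. A *merge* replaces $F$ by its quotient under an admissible congruence, giving each class a nonempty set of its common outputs. The least number of classes of an admissible congruence is $\mathrm{mrg}(F)$.

The same number measures the early commitment to outputs discussed in [1, §5].

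**Lemma 4.** *$\mathrm{mrg}(F)$ is the least value of $\mathrm{opt}(F')$ over the filters $F'$ obtained by keeping one output at each state of $F$.*

*Proof.* Given an admissible congruence, keep one common output throughout each class. The quotient output simulates the resulting $F'$. Conversely, each $F'$ is a complete Moore machine, so its Nerode congruence has $\mathrm{opt}(F')$ classes. That congruence is admissible for $F$. ∎

### 2.2 Classes of dynamics

**Definition 5 (reversible).** The *transition monoid* of $F$ consists of the maps $v\mapsto vs$ for $s\in Y^*$. We call $F$ *reversible* if this monoid is a group, that is, if every observation permutes $V$.

The group of a reversible filter is transitive on $V$. To describe dynamics by the laws they obey, such as commutativity, we use Eilenberg's varieties [2].

**Definition 6 (variety, price).** A *variety* $\mathcal V$ is a class of finite monoids closed under submonoids, homomorphic images and finite direct products. A *$\mathcal V$-filter* is one whose transition monoid lies in $\mathcal V$. Put
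$$\mathrm{price}_{\mathcal V}(k)=\sup\{\mathrm{mrg}(F): F\text{ is a $\mathcal V$-filter with }\mathrm{opt}(F)\le k\}.$$

The supremum allows any finite observation and output sets. It is nondecreasing in $k$.

## 3 Related work: prior ideas on merging and splitting

Closed covers of incompletely specified machines go back to Paull and Unger [3], and the hardness of minimizing them to Pfleeger [4]. O'Kane and Shell [5] proved hardness for filters. The tractable classes of [6, 7] and the parameterized algorithm of [8] concern single-output filters. For total single-output filters the Nerode quotient is already optimal, so our question arises only for cover filters.

Orbits of subsets have been used to decompose permutation automata [9, 10], and Section 4 adapts that device. Kuriyama [11] obtains a trichotomy over varieties for a different quantity, concerning compression of languages by finite monoids. There the group case always collapses to quotients. Here it does so only for abelian varieties.

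In the counterexamples of [1], the minimal filter is reached by splitting one or two states and then merging. This suggests a repair of merge-based methods, although [1] does not claim that it works.

**Definition 7 (split).** A *split* replaces a filter $P$ by a filter $P'$ having a map $P'\to P$ that preserves the initial state, transitions and output sets. It *duplicates* those states of $P$ that have more than one preimage.

**Idea 1.** A minimal filter can always be reached by some sequence of merges and of splits that duplicate one state each.

We test this on the carousel. For $k\ge2$, let $r=\lfloor k/2\rfloor$. The states of $F_k$ are the $r$-subsets of $\{1,\dots,k\}$. Its two observations act as $(1\,2\cdots k)$ and $(1\,2)$, which generate the symmetric group. Fix disjoint $r$-sets $R$ and $B$. State $R$ outputs red, state $B$ outputs blue, and all other states permit both.

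**Lemma 8.** *$\mathrm{opt}(F_k)\le k$ and $\mathrm{mrg}(F_k)=\binom{k}{r}$.*

*Proof.* A $k$-state filter follows one element of the initial set and outputs red exactly when that element is in $R$.

Suppose an admissible congruence has $L\equiv L'$ with $L\ne L'$. If these sets are disjoint, some permutation carries them to $R$ and $B$, which is impossible. Otherwise choose $i\in L\cap L'$ and $j\in L\setminus L'$. The transposition $(i\,j)$ fixes $L$, so $L'\equiv (L'\setminus\{i\})\cup\{j\}$. By symmetry, any two $r$-sets differing in one exchange are equivalent. Hence $R\equiv B$, again a contradiction. ∎

**Theorem 9.** *Let $F$ be reversible. Apply any finite sequence of merges and splits in which each split duplicates fewer than $\mathrm{mrg}(F)$ states. The result has at least $\mathrm{mrg}(F)$ states.*

*Proof.* Every filter $P$ in the sequence output simulates $F$. Write $L(v)=\{p_0s: v_0s=v\}$ for the states of $P$ that correspond to $v$, so that $L(v)s\subseteq L(vs)$. We maintain the invariant

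$(*)$ some string $u$ maps $L(v_0)$ to a single state.

It holds for $P=F$. We first show that $(*)$ forces $P$ to have at least $\mathrm{mrg}(F)$ states that are reachable from every state.

For each $v$, take a string leading from $v$ to $v_0$ and append $u$. Some positive power $z_v$ of this string acts as the identity on $F$. Then $z_v$ maps each $L(w)$ into itself and maps $L(v)$ to one state. The concatenation $z$ of all the $z_v$ therefore maps every $L(v)$ to one state $\varphi(v)\in L(v)$.

We have $\varphi(vy)=\varphi(v)yz$ and $c_P(\varphi(v))\subseteq c(v)$. So equality of $\varphi$-values is an admissible congruence on $F$, and $\varphi$ takes at least $\mathrm{mrg}(F)$ values. Each $\varphi(v)$ is reachable from every state of $P$: enter $L(v)$, then apply $z$.

A merge clearly preserves $(*)$. A permitted split leaves some $\varphi(v)$ with a unique preimage. Extend $u$ so that it sends $L(v_0)$ to that state. The extended string witnesses $(*)$ after the split. ∎

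**Corollary 10.** *Idea 1 is false, even with two observations and two outputs.*

*Proof.* Apply Theorem 9 to $F_k$ for any $k\ge4$. ∎

## 4 A subgroup problem that is equivalent to reversible minimization

Let $F$ be reversible, with transition group $G$. The zipper constraints of [1] require the image of each set of a cover to lie inside a set of the cover. A permutation cannot shrink a set, so for the largest sets these inclusions are equalities.

**Definition 11 (translates, compatible).** The *translates* of $S\subseteq V$ are the sets $Sg$ for $g\in G$. A nonempty $S$ is *compatible* if the states of each translate have a common output.

These are the simplices of the compatibility simplicial complex of [1].

**Theorem 12.** *For reversible $F$, $\mathrm{opt}(F)$ is the least number of translates of a compatible set. The minimum is attained by a set $S=v_0K$, where $K=\{g:Sg=S\}$ has index $\mathrm{opt}(F)$ in $G$.*

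*Proof.* Let $S$ be compatible, and translate it so that $v_0\in S$. Its translates are the states of a filter with initial state $S$, each emitting its common outputs. Since $v_0s\in Ss$, this filter output simulates $F$.

Conversely, let $M$ output simulate $F$, and form the induced cover $S_m=\{v_0s:m_0s=m\}$. The states in each $S_m$ have a common output, and $S_ms\subseteq S_{ms}$. Choose $S=S_m$ of maximum size. Injectivity gives $Ss=S_{ms}$ for all $s$. Thus $S$ is compatible and has no more translates than $M$ has states.

Finally, take an optimal $S$ containing $v_0$, with stabilizer $K$. The subset $v_0K$ is compatible, and its stabilizer contains $K$. By optimality that stabilizer equals $K$. ∎

**Corollary 13.** *Let $F$ be reversible with $\mathrm{opt}(F)=k$.*

1. *If $G$ is abelian, then $\mathrm{mrg}(F)=k$.*
2. *In all cases $\mathrm{mrg}(F)\le\binom{k}{\lfloor k/2\rfloor}$.*
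3. *$\mathrm{mrg}(F)\le|\Gamma|$ for some homomorphic image $\Gamma$ of $G$ that is a transitive permutation group of degree $k$.*

*Proof.* Let $\Omega$ be the set of the $k$ translates of $S=v_0K$. If $G$ is abelian, these are the orbits of $K$, so they are the classes of an admissible congruence.

In general, put $L(v)=\{S'\in\Omega:v\in S'\}$. This set is nonempty, and $L(vg)=L(v)g$. Equality of $L$-values is therefore a congruence. It is admissible because each class lies inside a member of $\Omega$. Its classes correspond to the images of $L(v_0)$ under the group $\Gamma$ induced on $\Omega$. There are at most $|\Gamma|$ images, and they are subsets of $\Omega$ of equal size. ∎

## 5 Generalizing the carousel to other varieties

The price of merging follows a pattern like the one Higman found for the orders of relatively free groups [12]. We begin with an upper bound for nilpotent groups. Bounds of this kind are known [13], and we include the short argument.

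**Lemma 14.** *For fixed $d$, a transitive permutation group $\Gamma$ of degree $k\ge2$ and nilpotency class at most $d$ has order $2^{O(\log^d k)}$.*

*Proof.* Suppose a set $X$ misses a fraction $\beta$ of the points. Averaging over $g\in\Gamma$ shows that some $X\cup Xg$ misses a fraction at most $\beta^2$. Start from one point and repeat this $t=\lceil2\log k\rceil$ times. Since $(1-1/k)^{k^2}<1/k$, the chosen elements $g_1,\dots,g_t$ generate a transitive subgroup.

The centralizer of that subgroup has order at most $k$, because each of its elements is determined by the image of one point. Let $1=Z_0\le\dots\le Z_d=\Gamma$ be the upper central series. For $z\in Z_i$, the $t$ commutators $[z,g_j]$ lie in $Z_{i-1}$ and determine the coset of the centralizer that contains $z$. Hence $|Z_i|\le k|Z_{i-1}|^t$, and $\log|\Gamma|\le(1+t+\dots+t^{d-1})\log k$. ∎

The lower bounds come from one construction, in which the robot must name any point on a moving graph.

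**Definition 15 (graph filter).** Let $A$ and $B$ be finite abelian groups. Let $\Phi$ be an additive group of functions $A\to B$ that is closed under shifts of the argument. The filter $F_\Phi$ has state set $\Phi$ and initial state $0$. Its observations are the additions $h\mapsto h+f$ for $f\in\Phi$, and the shifts $h\mapsto h(\cdot-a)$ for $a\in A$. Its outputs are $c(h)=\{(x,h(x)):x\in A\}$.

**Lemma 16.** *$\mathrm{opt}(F_\Phi)\le|A||B|$ and $\mathrm{mrg}(F_\Phi)=|\Phi|$.*

*Proof.* Follow one point, starting at $(0,0)$. An addition sends $(x,b)$ to $(x,b+f(x))$, and a shift sends it to $(x+a,b)$. The point always lies on the graph of the current state, so it is a valid output.

Suppose $h\equiv h'$ in an admissible congruence. Then $f=h-h'$ and all its shifts are equivalent to $0$. A common output of that class has the form $(x,0)$, so all shifts of $f$ vanish at $x$. Thus $f=0$. ∎

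**Lemma 17.** *If $\mathcal V$ contains all nilpotent groups of class at most $d$, where $d\ge2$, then $\mathrm{price}_{\mathcal V}(k)\ge2^{\Omega(\log^dk)}$. If $\mathcal V$ contains any nonabelian nilpotent group, then $\mathrm{price}_{\mathcal V}(k)\ge k^{\Omega(\log k)}$.*

*Proof.* Fix a prime $p$. Take $A=B=\mathbb F_p^t$, and let $\Phi$ consist of the polynomial maps of degree less than $d$. Lemma 16 and a count of multilinear monomials give
$$\mathrm{opt}(F_\Phi)\le p^{2t},\qquad \mathrm{mrg}(F_\Phi)\ge p^{\,t\binom{t}{d-1}}.$$
Shifts commute with each other, and so do additions. The commutator of a shift with an addition is an addition of lower degree, and is trivial when the added function is constant. So the transition group has class at most $d$. The first claim follows by monotonicity in $k$.

For the second claim, we show that the transition groups for $d=2$ lie in $\mathcal V$, for a suitable $p$ and all $t$. Let $Q$ be a nonabelian nilpotent group of least order in $\mathcal V$. It is a $p$-group, and its quotient by a central subgroup of order $p$ is abelian. It therefore has elements $a,b$ whose commutator $z$ is central of order $p$.

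Let $e$ be the exponent of $Q$. In $Q\times\mathbb Z_e\times\mathbb Z_e\in\mathcal V$, put $\tilde a=(a,1,0)$ and $\tilde b=(b,0,1)$. The subgroup $\langle\tilde a^p,\tilde b^p\rangle$ is central in $\langle\tilde a,\tilde b\rangle$. It omits $(z,0,0)$, since any $\tilde a^i\tilde b^j$ whose last two coordinates vanish is the identity. Factoring it out gives a nonabelian quotient of
$$H=\langle a,b\mid a^p=b^p=1,\ [a,b]\text{ central}\rangle .$$
As $H$ is a $p$-group of order at most $p^3$, this quotient is $H$ itself. Thus $H\in\mathcal V$.

Now consider the graph filter of the affine maps $\mathbb F_p^t\to\mathbb F_p$. Its group is generated by $t$ pairwise commuting images of $H$. The $i$th image is generated by the unit shift in coordinate $i$ and the addition of $x_i$. So this group is a quotient of $H^t$. The group for affine maps $\mathbb F_p^t\to\mathbb F_p^t$ acts coordinatewise, and hence embeds in the $t$th power of that one. ∎

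**Lemma 18.** *If $\mathcal V$ contains a non-nilpotent group, then $\mathrm{price}_{\mathcal V}(k)\ge2^{\Omega(k)}$.*

*Proof.* We use Schmidt's description of minimal non-nilpotent groups [14, §III.5]. Such a group is $P\rtimes\langle y\rangle$, where $P$ is a $p$-group and $y$ has order a power of a prime $q\ne p$. Moreover $y^q$ is central, and $y$ acts nontrivially on the Frattini quotient of $P$.

By Maschke's theorem, that quotient has a nontrivial irreducible $\mathbb F_p[\mathbb Z_q]$-submodule. Such a module is a finite field $\mathbb F$ on which $y$ acts as multiplication by a primitive $q$th root of unity. Hence $\mathcal V$ contains the group $J$ of maps $x\mapsto\zeta x+\beta$ on $\mathbb F$ with $\zeta^q=1$.

Take $A=\mathbb Z_q^t$ and $B=\mathbb F$, and let $\Phi$ consist of all functions $A\to\mathbb F$. The characters $A\to\mathbb F^\times$ form a basis of $\Phi$. In that basis, every observation acts on each coordinate by an element of $J$. So $F_\Phi$ is a $\mathcal V$-filter. Lemma 16 gives $\mathrm{opt}(F_\Phi)\le|\mathbb F|q^t$ and $\mathrm{mrg}(F_\Phi)=|\mathbb F|^{q^t}$, and monotonicity in $k$ finishes the proof. ∎

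**Lemma 19.** *If $\mathcal V$ contains a monoid that is not a group, then it contains all finite commutative idempotent monoids, and $\mathrm{price}_{\mathcal V}(2)=\infty$.*

*Proof.* Such a monoid has an idempotent $e\ne1$. Every finite commutative idempotent monoid is a quotient of a power of $\{1,e\}$.

Take $m$ red and $m$ blue observations. Let the states be an initial state $\bot$, the observations themselves, and a sink $\top$. Set $\bot y=y$, $yy=y$, and $y'y=\top$ for $y'\ne y$. The observations act as commuting idempotents. State $y$ outputs its color, while $\bot$ and $\top$ permit both.

Reporting the color of the last observation takes two states. If a congruence has $y\equiv y'$ for distinct observations, then $y=yy\equiv y'y=\top$. An admissible congruence cannot do this to both a red and a blue observation. It therefore has at least $m$ classes. ∎

These lemmas give the middle column of the table.

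**Theorem 20.** *Let $\mathcal V$ be a variety.*

1. *Every $\mathcal V$-filter has $\mathrm{mrg}=\mathrm{opt}$ if and only if $\mathcal V$ consists of abelian groups.*
2. *If $\mathcal V$ consists of groups, not all abelian, then $k^{\Omega(\log k)}\le\mathrm{price}_{\mathcal V}(k)\le\binom{k}{\lfloor k/2\rfloor}$.*
3. *For the variety of all nilpotent groups of class at most $d$, where $d\ge2$, the price is $2^{\Theta(\log^dk)}$.*
4. *If $\mathcal V$ consists of groups, not all nilpotent, the price is $2^{\Theta(k)}$. For the variety of all groups it is exactly $\binom{k}{\lfloor k/2\rfloor}$.*
5. *If some member of $\mathcal V$ is not a group, the price is infinite for every $k\ge2$.*

*Proof.* The upper bounds follow from Corollary 13 and Lemma 14. The lower bounds are Lemmas 8, 17, 18 and 19. Items 2 and 5 give the "only if" in item 1. ∎

## 6 An exact algorithm for reversible filters

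By Theorem 12, it suffices to find the orbit $S=v_0K$ of an unknown subgroup $K$ of index at most $k$. The group $G$ may have $n!$ elements, but we do not need all of $K$. We need only enough of it to act transitively on $S$.

A random element of $G$ lies in $K$ with probability at least $1/k$, and $O(\log n)$ random elements of $K$ are likely to be enough. This suggests $k^{O(\log n)}=n^{O(\log k)}$ trials. Two lemmas make the search deterministic. The first is the halving argument familiar from learning theory.

**Lemma 21.** *If $S$ has at most $k$ translates, there is a tuple $T$ of at most $\log k$ states whose pointwise stabilizer $G_T$ stabilizes $S$.*

*Proof.* Begin with all translates. While two or more remain, choose a state on whose membership they disagree, and keep the smaller side. After at most $\log k$ choices, one translate remains, and no other translate has the same intersection with the chosen states. Translating back gives a $T$ that identifies $S$ in this way. If $g\in G_T$, then $Sg\cap T=S\cap T$, so $Sg=S$. ∎

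The second is a version of the standard estimates for expander walks [15]. Call a regular undirected multigraph a *$\lambda$-expander* if its walk matrix has norm at most $\lambda$ on mean-zero vectors. For some constant $\lambda_0<1$, constant-degree $\lambda_0$-expanders on any given number of vertices can be built in polynomial time [16, §2]. Taking powers gives $\lambda$-expanders of degree $(1/\lambda)^{O(1)}$ for $\lambda\le1/2$.

**Lemma 22.** *Let $g_1,\dots,g_t$ be a random walk, with uniform start, on an $\varepsilon^2$-expander with vertex set $E$, where $0<\varepsilon\le1$.*

1. *If square matrices $A_g$ have operator norm at most $1$, and their mean has norm at most $\alpha$, then $\|\mathbb E[A_{g_1}\cdots A_{g_t}]\|\le(\alpha+2\varepsilon)^t$.*
2. *The walk stays inside a given set of density $\mu\ge3\varepsilon$ with probability at least $(\mu-\varepsilon)^t$.*

*Proof.* Work with vector-valued functions on $E$ under the root-mean-square norm. Let $W$ be the walk operator, and put $(Ax)(g)=A_gx(g)$. Start from a constant unit vector $x_0$ and set $x_{j+1}=WAx_j$. The mean of $x_t$ is $\mathbb E[A_{g_1}\cdots A_{g_t}]x_0$.

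Let $a_j$ and $b_j$ be the norms of the constant and mean-zero parts of $x_j$. Then $a_0=1$, $b_0=0$, and
$$a_{j+1}\le\alpha a_j+b_j,\qquad b_{j+1}\le\varepsilon^2(a_j+b_j).$$
Each step therefore multiplies $a_j+b_j/\varepsilon$ by at most $\alpha+2\varepsilon$. This proves item 1.

For item 2, let $A_g$ be the scalar indicator of the set. Then $a_t$ is the probability in question, and $a_{j+1}\ge\mu a_j-b_j$. If $b_j\le\varepsilon a_j$, it follows that $a_{j+1}\ge(\mu-\varepsilon)a_j$ and $b_{j+1}\le2\varepsilon^2a_j\le\varepsilon a_{j+1}$. Induction finishes the proof. ∎

We may assume $2\le k\le n$. Put $\varepsilon=1/(20k)$ and $t=\lceil2\log n\rceil$. The algorithm performs these steps for every tuple $T$ of at most $\log k$ states.

1. Explore the $G$-orbit of $T$ by breadth-first search. This gives a set $E\subseteq G$ with one element from each coset $G_Tg$. By Schreier's lemma it also gives at most $|E||Y|$ generators of $G_T$ [17, Ch. 4].
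2. Build an $\varepsilon^2$-expander of degree $k^{O(1)}$ on $E$.
3. For every walk $g_1,\dots,g_t$, compute the orbit of $v_0$ under $\langle G_T,g_1,\dots,g_t\rangle$.
4. List the translates of that orbit, abandoning it if there are more than $k$. Keep it if it is compatible.

It returns the filter of translates of a kept set having the fewest translates. If nothing was kept, it returns "no".

The next proof is a second-moment argument in the manner of Erdős and Rényi [18].

**Lemma 23.** *If $\mathrm{opt}(F)\le k$, then step 3 produces the set $S$ of Theorem 12.*

*Proof.* Let $K$ be the stabilizer of $S$, and put $\mu=1/[G:K]\ge20\varepsilon$. Take $T$ from Lemma 21. Since $G_T\le K$, the set $E\cap K$ represents the cosets of $G_T$ in $K$, and it has density $\mu$ in $E$. By Lemma 22, a random walk stays in $K$ with probability at least $(0.95\mu)^t$.

Call such a walk *bad* if $\langle G_T,g_1,\dots,g_t\rangle$ is intransitive on $S$. It suffices to show that bad walks have smaller probability than this. We may assume $|S|>1$.

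Let $\rho$ be the orthogonal representation of $K$ on the space $U$ of mean-zero real functions on $S$. Let $\Pi$ be the average of $\rho$ over $G_T$. The average of $\Pi\rho(g)$ over $g\in E\cap K$ is the average of $\rho$ over $K$. It is zero, because $K$ is transitive on $S$. Define
$$B_g=\tfrac12\bigl(I+\Pi\rho(g)\bigr)\ \text{ for } g\in E\cap K,\qquad B_g=0\ \text{ for } g\in E\setminus K,$$
and let $A_g=B_g\otimes B_g$. Each $A_g$ has norm at most $1$. When $A_g$ is expanded and averaged, the two cross terms vanish. Its mean over $E$ thus has norm at most $\mu/2$.

Let $Z$ be the squared Frobenius norm of $B_{g_1}\cdots B_{g_t}$. For a bad walk, some unit vector in $U$ is fixed by $G_T$ and by every $g_i$, so $Z\ge1$.

Take an orthonormal basis $(e_j)$ of $U$ and put $\iota=\sum_je_j\otimes e_j$. Then $Z=\langle\iota,A_{g_1}\cdots A_{g_t}\iota\rangle$ and $\|\iota\|^2<n$. Lemma 22 gives
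$$\Pr[\text{bad}]\le\mathbb EZ\le n(0.6\mu)^t<(0.95\mu)^t,$$
where the last step uses $0.95/0.6>\sqrt2$. ∎

**Theorem 24.** *For reversible filters, total cover filter minimization can be solved deterministically in time $n^{O(\log k)}$ times a polynomial in the input size.*

*Proof.* Correctness follows from Theorem 12 and Lemma 23. There are $n^{O(\log k)}$ tuples. Each has $|E|\le n^{\log k}$ and gives $|E|\,k^{O(t)}=n^{O(\log k)}$ walks. The remaining work is polynomial in these quantities and the input size. ∎

Trying $k=2,3,\dots$ minimizes any reversible filter in quasi-polynomial time. The reversible problem is therefore not NP-hard unless all of NP has quasi-polynomial algorithms.

## 7 Reductions from SAT and graph coloring

ETH [19] asserts that for some $\sigma>0$, 3-SAT on $m$ variables has no $O(2^{\sigma m})$-time algorithm. The next reduction asks for a large subspace avoiding a given set, which is the critical problem of Crapo and Rota [20]. Its filters have abelian groups, so the lower bound holds even where merging is optimal.

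**Theorem 25.** *Assume ETH, and let $\mathcal V$ contain a nontrivial group. For $\mathcal V$-filters with two outputs and input size $N$, no algorithm decides $\mathrm{opt}(F)\le k$ in time $N^{o(\log N)}$, or in time $f(k)N^{o(\log k)}$ for any function $f$.*

*Proof.* For some prime $p$, the variety contains all powers of $\mathbb Z_p$. Given a 3-CNF formula, divide its $m$ variables into $\ell=\lceil m/s\rceil$ blocks of size $s$, padding the last. Let $W=(\mathbb F_p^s)^3$, viewed as three slots. Let $U$ be the $\mathbb F_p$-space with basis $e_{i,j}$ for $1\le i\le\ell$ and $1\le j\le3$. Define sets $D_u\subseteq W$ as follows.

- $D_0=\{0\}$.
- For $u=e_{i,j}$, slot $j$ must hold a 0/1 vector and the other slots must be zero.
- For $u=e_{i_1,1}+e_{i_2,2}+e_{i_3,3}$, the slots must hold 0/1 assignments to blocks $i_1,i_2,i_3$. These must agree when blocks coincide, and must satisfy every clause whose variables all lie in these blocks.
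- For all other $u$, $D_u=W$.

The filter has state set $U\times W$ and starts at zero. It has one observation for adding each basis vector. The zero state outputs red, each $(u,w)$ with $w\notin D_u$ outputs blue, and all other states permit both.

By Theorem 12, the optimum is the least index of a compatible subspace. A subspace is compatible exactly when it contains no blue-only state, since all its other cosets can output blue. Such a subspace meets $0\times W$ trivially, so its index is at least $|W|$. Equality holds exactly when it is the graph of a linear map $X:U\to W$ with $Xu\in D_u$ for all $u$.

A satisfying assignment gives such a map: let $Xe_{i,j}$ hold block $i$ in slot $j$. Conversely, any such map assigns values to block $i$ through each $Xe_{i,j}$. The triple $(i,i,i)$ makes these three assignments agree, and every clause is checked by some triple.

Thus the formula is satisfiable if and only if $\mathrm{opt}(F)\le k=p^{3s}$. The filter has $n=p^{3\ell+3s}$ states and input size $N=n^{O(1)}$, and it is built in time polynomial in $n$ and $m$.

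With $s=\lceil\sqrt m\rceil$, time $N^{o(\log N)}$ is $2^{o(m)}$. With $s$ fixed, $\log N=O(m/s+s)$ and $\log k=\Theta(s)$. An $f(k)N^{o(\log k)}$ algorithm would then solve 3-SAT in time $O(2^{\delta_sm})$, where $\delta_s\to0$ as $s\to\infty$. Both outcomes contradict ETH. ∎

**Theorem 26.** *If $\mathcal V$ contains a monoid that is not a group, then deciding $\mathrm{opt}(F)\le15$ is NP-complete for $\mathcal V$-filters with two outputs.*

*Proof.* Membership in NP is shown in [1]. Given a graph with chromatic number $\chi$, introduce observations $a_x$ and $b_x$ for each vertex $x$. The filter records the set of observations seen while that set has at most two elements, and then enters a sink. The observations act as commuting idempotents, so this is a $\mathcal V$-filter by Lemma 19.

States $\{a_x\}$ and $\{a_x,b_x\}$ output red. States $\{b_x\}$ output blue, as do states $\{a_x,b_y\}$ for adjacent $x,y$. All others permit both.

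In any simulating filter, adjacent $x,y$ must lead to different states after $a_x$ and $a_y$, as appending $b_x$ shows. Appending $a_x$ likewise separates $b_x$ from $b_y$. The states reached by one $a$-observation and by one $b$-observation have different outputs. Hence $\mathrm{opt}\ge2\chi$.

Conversely, fix a proper coloring with $\chi$ classes. Use an initial state, red states $(a,i)$, blue states $(b,i)$, a red sink and a blue sink. The first observation records its letter and the class of its vertex. Further observations with the same letter are ignored. The first one with the other letter leads to the red sink if the two classes agree, and to the blue sink otherwise. This filter output simulates the input, so $\mathrm{opt}\le2\chi+3$.

Apply the construction to two copies of a graph $H$ with all edges added between them. Then $4\chi(H)\le\mathrm{opt}\le4\chi(H)+3$. So $\mathrm{opt}\le15$ exactly when $H$ is 3-colorable. ∎

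## 8 Conclusion

For total cover filters, the need to split and the hardness of minimization have different boundaries. Among varieties, merging stops being optimal beyond the abelian groups, while NP-hardness at a fixed size appears only beyond the groups. Between these boundaries, local operations can miss an exponential saving that a quasi-polynomial algorithm finds.

The positive results need totality: completing a partial filter with a sink destroys reversibility. For nonabelian varieties of nilpotent groups other than those in Theorem 20(3), we have bounds on the price but not its order of growth.
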